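\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\play}{\mathsf{play}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interaction-Grounded Learning with Personalized Reward:\\
The Cost of the Decoder Is Horizon-Free\\ Exactly Above a Sharp Threshold}
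\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Interaction-Grounded Learning (IGL) with personalized reward, the learner never sees its reward and must decode it from feedback whose meaning changes with the context. Given a reward class $\calF$ and a decoder class $\Phi$, \citet{zhang2024} obtain $\widetilde\order(T^{2/3})$ regret when the $K$ mean rewards sum to at most $\alpha<K/2$ and the largest is at least $\theta>\alpha/(K-\alpha)$. Under the same assumptions we obtain regret $\order(\sigma^{-1}\sqrt{KT\log|\calF|}+\sigma^{-2}K\log|\Phi|)$, where $\sigma$ is their margin parameter, even for adversarial contexts. The decoder class thus enters only through a term that does not grow with $T$. When $\theta-\alpha/(K-\alpha)$ is a constant, the leading term is $\sqrt{KT\log|\calF|}$, as if rewards were observed. We also show that the condition on $\theta$ is the exact threshold for this phenomenon. For every $K$, $\alpha$ and $\theta\le\alpha/(K-\alpha)$, a term $\sqrt{T\log|\Phi|}$ is unavoidable up to logarithmic factors. Learning is still possible there: we give an oracle-efficient algorithm with regret $\order((\frac12-\frac\alpha K)^{-1}\sqrt{KT\log(|\calF||\Phi|)})$ that needs no condition on $\theta$.
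\end{abstract}

\section{Introduction}\label{sec:intro}
An interactive system often sees how a user reacts, through a click or a written reply, without being told whether the user was satisfied. \citet{xie2021} formalize this as Interaction-Grounded Learning (IGL), in which a latent reward generates the feedback and the learner has to work out how to read it. In the personalized version of \citet{maghakian2023}, the same reaction may express satisfaction for one user and dissatisfaction for another. The learner then has two unknowns: a reward function from a class $\calF$, and a context-dependent decoder from a class $\Phi$.

\citet{zhang2024} prove the first regret bounds for this model. They assume that in every context the $K$ mean rewards sum to at most $\alpha<K/2$ and the largest is at least $\theta>\frac{\alpha}{K-\alpha}$. With $\sigma=\frac12(\frac\theta\alpha-\frac1{K-\alpha})$, their main theorem gives regret
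\begin{equation}\label{eq:old}
\order\Big(T^{2/3}K^{2/3}\sigma^{-2/3}\log^{1/3}(|\calF||\Phi|T)\Big).
\end{equation}
We know of no better published bound. With observed rewards the rate is $\sqrt{KT\log|\calF|}$, so there is a gap both in the exponent of $T$ and in the role of $\Phi$. The second gap matters because a decoder of text or images can be far more complex than the reward model. It also does not go away with faster estimation. A decoder trained on $n$ exploratory samples may be wrong on a fraction $\log|\Phi|/n$ of the contexts, where it may reverse the order of the actions, and balancing $n$ against $T\log|\Phi|/n$ still costs $\sqrt{T\log|\Phi|}$. We therefore ask:
\begin{center}\it
When can a learner with personalized feedback match the regret of a learner that observes\\ its rewards, paying for the decoder only a cost independent of the horizon?
\end{center}

\paragraph{Contributions.} We show that a horizon-free decoder cost is achievable exactly when $\theta>\frac{\alpha}{K-\alpha}$.
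\begin{itemize}[leftmargin=*]
\item In Sections~\ref{sec:estimator} and~\ref{sec:audit}, under the assumptions of \eqref{eq:old}, we obtain regret
\[
\order\Big(\sigma^{-1}\sqrt{KT\log|\calF|}+\sigma^{-2}K\log|\Phi|\Big)
\]
for arbitrary adaptive contexts (Theorem~\ref{thm:main}). If $\theta-\frac{\alpha}{K-\alpha}$ is a constant, the regret is $\order(\sqrt{KT\log|\calF|}+K\log|\Phi|)$. The algorithm does not try to make its decoder accurate everywhere. It tests the decoder where some candidate reward function claims that the learner is losing reward.
\item In Section~\ref{sec:mle} we drop the condition on $\theta$. With i.i.d.\ contexts, $\order(\log T)$ calls to a maximum likelihood oracle give regret $\order(\eta^{-1}\sqrt{KT\log(|\calF||\Phi|)})$, where $\eta=\frac12-\frac\alpha K$ (Theorem~\ref{thm:mle}).
\item In Section~\ref{sec:lower} we prove that $\widetilde\Omega(\sqrt{T\log|\Phi|})$ regret is unavoidable for every fixed $K$, $\alpha$ and $\theta\le\frac{\alpha}{K-\alpha}$, even when $\log|\calF|\le\log T$ (Theorem~\ref{thm:threshold}). On either side of the threshold we exhibit parameters for which the corresponding upper bound is optimal jointly in $K,T,|\calF|,|\Phi|$, up to a factor $\sqrt{\log K}$ (Corollary~\ref{cor:minimax}).
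\end{itemize}

\subsection{Related Work}
\paragraph{Interaction-Grounded Learning.} In \citet{xie2021} the feedback depends on the reward alone, and in \citet{xie2022} it may also depend on the action. In both models, what is learned about the feedback in one context holds in all others. \citet{maghakian2023} introduce context-dependent feedback and decode it by predicting the action from the feedback, a method known as inverse kinematics. The closest work is \citet{zhang2024}, who analyze a Lipschitz version of that method and whose model we use. \citet{zhang2026} extend it to contextual MDPs with $\widetilde\order(T^{3/4})$ regret, keeping the condition on $\theta$ at every state where the action matters. \citet{xu2025} study language feedback when a verifier is available.

\paragraph{Contextual online learning.} Our first algorithm uses exponential weights with importance-weighted losses \citep{auer2002}, confidence-rated experts \citep{blum2007}, the Prod update \citep{cesa2007}, and plurality voting under bandit feedback \citep{auer1999}. Paying to test a prediction is also the theme of apple tasting \citep{helmbold2000}. What is new is Lemma~\ref{lem:audit} and the way it couples two learners whose learning rates differ by a factor of order $\sqrt T$. Our second algorithm uses inverse-gap weighting \citep{abe1999,foster2020} with the epoch scheme and induction of \citet{simchi2022}. Its new ingredient is Lemma~\ref{lem:transfer}.

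\section{Preliminary}\label{sec:pre}
\paragraph{Problem setup.} There are $K\ge2$ actions and $T$ rounds. In round $t$ the learner sees a context $x_t\in\calX$ and plays $a_t\in[K]=\{1,\dots,K\}$. A reward $r_t\in\{0,1\}$ is drawn with conditional mean $f^\star(x_t,a_t)$, and the learner sees only a feedback $y_t\in\calY$. Unless stated otherwise, the contexts are i.i.d.\ from an unknown distribution $\calD$.

\paragraph{Feedback dependence assumption.} The action affects the feedback only through the reward.
\begin{assumption}\label{as:feedback}
Given the past and $(x_t,a_t,r_t)$, the feedback $y_t$ is drawn from an unknown distribution that depends only on $(x_t,r_t)$.
\end{assumption}

\paragraph{Realizability.} The learner knows a finite class $\calF$ of maps $\calX\times[K]\to[0,1]$, with $|\calF|\ge2$, and a finite class $\Phi$ of maps $\calX\times\calY\to\{0,1\}$. Let $\calH=\calF\times\Phi$.
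\begin{assumption}\label{as:real}
We have $f^\star\in\calF$, and some $\phi^\star\in\Phi$ satisfies $\phi^\star(x_t,y_t)=r_t$ almost surely for all $t$.
\end{assumption}

\paragraph{Identifiability.} We state the two parts of Assumption~3 of \citet{zhang2024} separately, because they play different roles. As in that paper, $\alpha$ and $\theta$ are known.
\begin{assumption}[Sparsity]\label{as:sparse}
For all $x$, $\sum_a f^\star(x,a)\le\alpha$, where $0<\alpha<K/2$.
\end{assumption}
\begin{assumption}[Margin]\label{as:margin}
For all $x$, $\max_a f^\star(x,a)\ge\theta$, where $\theta>\frac{\alpha}{K-\alpha}$.
\end{assumption}
An \emph{$(\alpha,\theta)$-instance} is an environment that satisfies Assumptions~\ref{as:feedback}--\ref{as:sparse} and has $\max_af^\star(x,a)\ge\theta$ for all $x$, whether or not $\theta$ exceeds the threshold. We write
\[
\beta=\frac{\alpha}{K-\alpha},\qquad \rho_0=\theta-\frac\alpha K,\qquad \rho=\rho_1=\theta-\beta,\qquad \eta=\frac12-\frac\alpha K,\qquad M=\min\{1,\alpha\}.
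\]
Then $\rho=2\alpha\sigma$, and Assumption~\ref{as:margin} gives $0<\rho\le\rho_0\le\theta\le M$.

\paragraph{Regret.} We bound $\Reg=\E\sum_{t=1}^T\big(\max_af^\star(x_t,a)-f^\star(x_t,a_t)\big)$.

\paragraph{Other notations.} We write $f(x)$ for the vector $(f(x,a))_{a\in[K]}$, $\bar v$ for the average of the entries of $v$, $\one$ for the all-one vector, and $\Delta_K$ for the set of distributions on $[K]$. Whenever $\sum_af(x,a)>\alpha$, we scale $f(x)$ down so that its sum is $\alpha$. This does not change $f^\star$, so we assume from now on that every $f\in\calF$ satisfies Assumption~\ref{as:sparse} and takes values in $[0,M]$. Finally, $\pi_f(x)$ is the smallest maximizer of $f(x,\cdot)$.

\section{Methodology}\label{sec:method}
Section~\ref{sec:estimator} shows how to draw valid conclusions from a decoder that may be wrong. Section~\ref{sec:audit} builds our main algorithm on this. Both use Assumption~\ref{as:margin}. Section~\ref{sec:mle} treats the case without a margin.

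\subsection{Reward Estimator Construction via Audits}\label{sec:estimator}
Fix a context $x$ and let $v=f^\star(x)$. For any $\psi:\calY\to[0,1]$, let $g_a=\E[\psi(y)\mid x,a]$ be the mean decoded reward. By Assumption~\ref{as:feedback},
\begin{equation}\label{eq:affine}
g=c_1v+c_0(\one-v)\qquad\text{with}\qquad c_r=\E[\psi(y)\mid x,r]\in[0,1].
\end{equation}
This affine relation is due to \citet{xie2021}. Here the slope $c_1-c_0$ depends on the context, and its sign is unknown. To test it we fix a reference action $b$ and define two linear \emph{scores},
\[
S_j(g,b)=\frac{g_b-(1+j\beta)\,\bar g}{\rho_j},\qquad j\in\{0,1\}.
\]
The score $S_0$ is a per-context form of the objective of \citet{xie2021}. The score $S_1$ is a linear form of the comparison with $\frac1{K-\alpha}$ in Lemma~2 of \citet{zhang2024}. The next lemma says that a high score turns true regret into decoded regret, for every decoder and every reference action.

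\begin{lemma}\label{lem:audit}
Let $v\in[0,1]^K$ satisfy $\sum_av_a\le\alpha$, and let $b\in[K]$.
\begin{enumerate}[label=(\roman*)]
\item If $v_b\ge\theta$, then $S_j(v,b)\ge v_b/\theta\ge1$ for both $j\in\{0,1\}$.
\item Put $k=\max\{S_0(v,b),0\}$ and $j=\ind\{k=0\}$. Let $a^\star$ maximize $v$, let $p\in\Delta_K$, and put $R=v_{a^\star}-\ip pv$. Then every $g$ of the form \eqref{eq:affine} satisfies
\[
k\,\big(g_{a^\star}-\ip pg\big)\ \ge\ R\cdot S_j(g,b).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $1+\beta=\frac K{K-\alpha}$, we have $(1+j\beta)\frac\alpha K=\theta-\rho_j$ for both $j$. Hence $S_j(v,b)\ge1+(v_b-\theta)/\rho_j$, and (i) follows from $\rho_j\le\theta$.

For (ii), suppose first that $k>0$. Then $g_{a^\star}-\ip pg=(c_1-c_0)R$ and $S_0(g,b)=(c_1-c_0)k$, so equality holds. Now suppose that $k=0$. Then $\rho_1S_1(v,b)\le\rho_0S_0(v,b)\le0$, and
\[
\rho_1S_1(\one-v,b)=1-v_b-\frac{K-\sum_av_a}{K-\alpha}\le0.
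\]
As $c_0,c_1\ge0$, linearity gives $S_1(g,b)\le0$. The claim follows because $R\ge0$.
\end{proof}

Either score can be estimated from one round. An \emph{audit of type $j$ at $b$} flips a fair coin. On heads it plays $b$ and sets $X=2$. On tails it plays a uniformly random action and sets $X=-2(1+j\beta)$. Thus
\begin{equation}\label{eq:auditmean}
X\in[-4,2]\qquad\text{and}\qquad \E[X\psi(y)]=\rho_j\,S_j(g,b).
\end{equation}

\subsection{Algorithm with a Horizon-Free Decoder Cost}\label{sec:audit}
Algorithm~\ref{alg:audit} keeps two sets of weights. The weights $Q_t$ on $\calH$ propose a reference action $b_t$ and a decoder $\psi_t$. They change only in audits, with a learning rate that does not depend on $T$. The weights $w_t$ on $\calF$ choose the action distribution and the audit probabilities, with a learning rate of order $T^{-1/2}$. We write $Q_t(\calH')$ for the total weight of a set $\calH'\subseteq\calH$.

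\begin{algorithm}[t]
\caption{Audited IGL}\label{alg:audit}
Input: learning rates $\lambda$ and $\epsilon$. Let $w_1$ be uniform on $\calF$, and let $Q_1\equiv1$ on $\calH$.

For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Observe $x_t$. Choose $b_t\in[K]$ to maximize the weight of $\calH_t=\{(f,\phi):\pi_f(x_t)=b_t\}$, and set
\[
\psi_t(y)=\frac1{Q_t(\calH_t)}\sum_{(f,\phi)\in\calH_t}Q_t(f,\phi)\,\phi(x_t,y).
\]
\item For $f\in\calF$, set $k_t(f)=\max\{S_0(f(x_t),b_t),0\}$ and $j_t(f)=\ind\{k_t(f)=0\}$. Define $p_t\in\Delta_K$ by $p_{t,a}\propto\sum_{f:\pi_f(x_t)=a}w_t(f)k_t(f)$, taking $p_t$ uniform if $k_t\equiv0$.
\item Set $R_t(f)=\max_af(x_t,a)-\ip{p_t}{f(x_t)}$ and
\[
u_{t,j}=\frac1{2M}\sum_{f:\,j_t(f)=j}w_t(f)R_t(f)\quad(j=0,1),\qquad u_t=u_{t,0}+u_{t,1}\le\tfrac12 .
\]
\item Draw $J_t\in\{0,1,\play\}$ with probabilities $u_{t,0},\,u_{t,1},\,1-u_t$. If $J_t=\play$, draw $a_t\sim p_t$. Otherwise run an audit of type $J_t$ at $b_t$, which gives $a_t$ and $X_t$. Observe $y_t$.
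\item Set $w_{t+1}(f)\propto w_t(f)\exp\big(\lambda(A_t(f)+B_t(f))\big)$, with $A_t$ and $B_t$ from \eqref{eq:A} and \eqref{eq:B}.
\item If $J_t=j\in\{0,1\}$, set for each $(f,\phi)\in\calH_t$
\[
Q_{t+1}(f,\phi)=Q_t(f,\phi)\left(1+\epsilon_t\Big(\frac{X_t\,\phi(x_t,y_t)}{\rho_j}-\frac34\Big)\right),\qquad \epsilon_t=\frac{\epsilon\,Q_t(\calH)}{K\,Q_t(\calH_t)}.
\]
In all other cases set $Q_{t+1}(f,\phi)=Q_t(f,\phi)$.
\end{enumerate}
\end{algorithm}

Each $f\in\calF$ claims that the learner's action distribution has regret $R_t(f)$, and it requests audits in proportion to this claim. With $j=j_t(f)$, it then receives two gains:
\begin{align}
A_t(f)&=\frac{\ind\{J_t=\play\}}{1-u_t}\,k_t(f)\,\big(1-\psi_t(y_t)\big)\left(1-\frac{\ind\{a_t=\pi_f(x_t)\}}{p_{t,a_t}}\right),\label{eq:A}\\
B_t(f)&=R_t(f)\left(\frac12+\frac4{\rho_j}-\frac{\ind\{J_t=j\}}{u_{t,j}}\cdot\frac{4+X_t\psi_t(y_t)}{\rho_j}\right).\label{eq:B}
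\end{align}
A product containing a zero indicator is read as zero. The gain $A_t(f)$ estimates the scaled decoded advantage of $\pi_f$. The gain $B_t(f)$ estimates $R_t(f)(\frac12-S_j)$, so it is a bet that the decoder will fail its audit. By Lemma~\ref{lem:audit}(ii), the two gains of $f^\star$ add up in expectation to at least $R_t(f^\star)/2$, however bad the decoder is.

It remains to control the failed audits. Let $g_t$ be the mean decoded reward vector of $\psi_t$ at $x_t$, and let $S_{t,j}=S_j(g_t,b_t)$.

\begin{lemma}\label{lem:decoder}
Under Assumptions~\ref{as:feedback}--\ref{as:margin}, Algorithm~\ref{alg:audit} with $\epsilon=\rho^2/(40\theta)$ satisfies
\[
\E\sum_{t=1}^T\sum_{j\in\{0,1\}}u_{t,j}\Big(\frac34-S_{t,j}\Big)\le\frac{40\,\theta K\log|\calH|}{\rho^2}.
\]
\end{lemma}

So the audited scores average at least $\frac34$, up to a total deficit independent of $T$, while the bets break even at $\frac12$. The difference between these two levels pays for the regret incurred in audit rounds. This gives our main result.

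\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:feedback}--\ref{as:margin} hold. The contexts may be chosen by an adaptive adversary. Let $V=M^2(4K\rho_0^{-2}+338\rho^{-2})$. Algorithm~\ref{alg:audit} with $\epsilon=\rho^2/(40\theta)$ and $\lambda=\sqrt{\log|\calF|/(VT)}$ satisfies
\begin{equation}\label{eq:main}
\Reg\le4\sqrt{VT\log|\calF|}+\frac{160\,M\theta K\log|\calH|}{\rho^2}.
\end{equation}
In particular:
\begin{enumerate}[label=(\alph*)]
\item $\Reg=\order\big(\sigma^{-1}\sqrt{KT\log|\calF|}+\sigma^{-2}K\log|\Phi|\big)$ for all values of the parameters;
\item $\Reg=\order\big(\sqrt{(K+\rho^{-2})T\log|\calF|}+\rho^{-2}K\log|\calH|\big)$ if $\theta=\Omega(1)$;
\item $\Reg=\order\big(\sqrt{KT\log|\calF|}+K\log|\Phi|\big)$ if $\rho=\Omega(1)$.
\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app:audit}. To compare with \eqref{eq:old}, put $Z=\sigma^{-2}K^2\log(|\calH|T)$. That bound is $T^{2/3}Z^{1/3}$, which is informative only for $Z\le T$. Throughout this range, part (a) is $\order(\sqrt{TZ/K})$ and hence smaller. In the setting of part (c), $\log|\Phi|$ can be as large as $\sqrt{T/K}$ without affecting the rate.

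The tuning does not involve $\Phi$. For a countable decoder class with a positive prior $\nu$, we may start from $Q_1(f,\phi)=\nu(\phi)$, and the same proof applies with $\log(1/\nu(\phi^\star))$ in place of $\log|\Phi|$. Computationally, Algorithm~\ref{alg:audit} enumerates the classes and takes time $\order(K|\calF|+|\calH|)$ per round. We do not know whether an oracle-efficient algorithm attains \eqref{eq:main}.

\subsection{Oracle-Efficient Algorithm without a Margin}\label{sec:mle}
We now drop Assumption~\ref{as:margin}. The mean rewards may then be nearly equal, in which case the feedback says almost nothing about the action. We therefore estimate only the differences between mean rewards, using inverse kinematics under the learner's own action distribution.

For $p\in\Delta_K$ with full support and $(f,\phi)\in\calH$, define $h^p_{f,\phi}(\cdot\mid x,y)\in\Delta_K$ by
\[
h^p_{f,\phi}(a\mid x,y)=\phi(x,y)\,\frac{p_af(x,a)}{\ip p{f(x)}}+\big(1-\phi(x,y)\big)\,\frac{p_a(1-f(x,a))}{1-\ip p{f(x)}}.
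\]
The first ratio is read as $p_a$ if $f(x)=0$. When $a\sim p$, the conditional law of $a$ given $(x,y)$ is $h^p_{f^\star,\phi^\star}(\cdot\mid x,y)$ \citep{maghakian2023,zhang2024}. Indeed, $(x,y)$ determines $r$, and $y$ is independent of $a$ given $(x,r)$.

A model could fit this law well while exchanging the meanings of the two rewards. The next lemma uses sparsity to limit the harm from such an exchange.

\begin{lemma}\label{lem:transfer}
Suppose Assumptions~\ref{as:feedback}--\ref{as:sparse} hold. Fix $x$, $(f,\phi)\in\calH$, and $p\in\Delta_K$ with $p_{\min}=\min_ap_a>0$. Let $y$ be the feedback for an action drawn from $p$, and put
\[
D^2=\E_y\sum_{a=1}^K\Big(\sqrt{h^p_{f,\phi}(a\mid x,y)}-\sqrt{h^p_{f^\star,\phi^\star}(a\mid x,y)}\Big)^2.
\]
Let $\delta_a=f(x,a)-\ip p{f(x)}$ and $\delta^\star_a=f^\star(x,a)-\ip p{f^\star(x)}$. Then for every $a$,
\[
|\delta_a-\delta_a^\star|\le\frac{5D}{\eta\sqrt{p_a}}+\frac{18D^2}{\eta^2Kp_{\min}}.
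\]
\end{lemma}

\begin{algorithm}[t]
\caption{Margin-Free IGL}\label{alg:mle}
Set $\wh f_1\equiv0$. For epochs $m=1,2,\dots$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Set $n_m=2^m$, $\gamma_m=\eta\sqrt{Kn_m/\log|\calH|}$, and $\wh\Gamma_m(x,a)=\max_b\wh f_m(x,b)-\wh f_m(x,a)$.
\item Let $p_m(x)\in\Delta_K$ put mass $1/(K+\gamma_m\wh\Gamma_m(x,a))$ on each $a\ne\pi_{\wh f_m}(x)$, and the rest on $\pi_{\wh f_m}(x)$.
\item For $n_m$ rounds, observe $x_t$, play $a_t\sim p_m(x_t)$, and observe $y_t$.
\item Let $(\wh f_{m+1},\wh\phi_{m+1})\in\calH$ maximize $\prod_th^{p_m(x_t)}_{f,\phi}(a_t\mid x_t,y_t)$, where $t$ ranges over this epoch.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:mle}
Under Assumptions~\ref{as:feedback}--\ref{as:sparse} with i.i.d.\ contexts, Algorithm~\ref{alg:mle} solves $\order(\log T)$ maximum likelihood problems and satisfies $\Reg=\order\big(\eta^{-1}\sqrt{KT\log|\calH|}\big)$.
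\end{theorem}

Both proofs are in Appendix~\ref{app:mle}. When Assumption~\ref{as:margin} does hold, this bound also improves on \eqref{eq:old} wherever the latter is informative. To see this, note that $\theta\le1$ gives $\sigma\le\frac{K\eta}{\alpha(K-\alpha)}=\frac{\eta}{K(1/4-\eta^2)}$, so that $\eta^{-1}\le\max\{4,\frac{6}{K\sigma}\}$.

\section{Lower Bounds}\label{sec:lower}
\subsection{The Threshold Is Sharp}
The role of $\beta$ can be seen from a reflection. Suppose $v$ has sum $\alpha$ and a zero entry. Then $\beta(\one-v)$ also has sum $\alpha$, has maximum $\beta$, and ranks the actions in the opposite order. It is an admissible reward vector exactly when $\theta\le\beta$. A rich decoder class can make $v$ look like its reflection for a long time.

\begin{theorem}\label{thm:threshold}
For every $K\ge2$ and $\alpha\in(0,K/2)$ there is $c=c(K,\alpha)>0$ such that the following holds. Let $d$ and $T$ be integers with $1\le d\le cT$, and let $0<\theta\le\beta+c/\sqrt d$. There are classes with $|\calF|\le T$ and $\log|\Phi|=\order(d\log T)$ such that every algorithm has $\Reg\ge c\sqrt{dT}$ on some $(\alpha,\theta)$-instance with i.i.d.\ contexts.
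\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $K\ge2$, $\alpha\in(0,K/2)$ and $\theta\in(0,M]$. A regret bound of the form
\[
\sqrt T\cdot\mathrm{poly}\big(\log(T|\calF|)\big)+\mathrm{poly}\big(\log(T|\calF||\Phi|)\big)
\]
is achievable for all finite classes and all $(\alpha,\theta)$-instances if and only if $\theta>\frac{\alpha}{K-\alpha}$.
\end{corollary}
\begin{proof}
If $\theta>\beta$, apply Theorem~\ref{thm:main}. Otherwise, let $\ell\ge1$ bound the degree of the second polynomial, and apply Theorem~\ref{thm:threshold} with $d=\lceil T^{1/(4\ell)}\rceil$. The proposed bound is then $\widetilde\order(\sqrt T)$, which is below $c\sqrt{dT}$ for large $T$.
\end{proof}

Theorem~\ref{thm:threshold} also describes the approach to the threshold from above. Fix $K$ and $\alpha$, let $0<\rho\le c$, and take $d=\lfloor c^2/\rho^2\rfloor$. For large $T$ the regret on these classes is $\Omega(\rho^{-1}\sqrt T)$, while Theorem~\ref{thm:main} gives $\order(\rho^{-1}\sqrt{T\log T}+\rho^{-4}\log T)$. So the factor $\rho^{-1}$ in our leading term is necessary, up to $\sqrt{\log T}$.

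\subsection{Optimality in the Number of Actions and the Class Sizes}
\begin{theorem}\label{thm:bits}
Let $K\ge6$, $n\ge16$ and $0<\tau\le\frac12$. There are classes with $|\calF|=K$ and $|\Phi|=n$ such that every algorithm has $\Reg=\Omega(\min\{\tau T,\tau^{-1}K\log n\})$ on some $(\frac K3,\frac14+\tau)$-instance.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $K\ge6$ and $\alpha=K/3$, so that $\beta=\frac12$. Let $N\ge K$, $n\ge16$ and $T\ge K\log(Nn)$. Up to a factor $\order(\sqrt{\log K})$, the minimax regret over $(\alpha,\theta)$-instances, for the worst classes with $|\calF|\le N$ and $|\Phi|\le n$, is
\[
\sqrt{KT\log N}+K\log n\quad\text{if }\theta=\tfrac34,\qquad\quad \sqrt{KT\log N}+\sqrt{KT\log n}\quad\text{if }\theta=\tfrac14.
\]
\end{corollary}

The remaining proofs for this section are in Appendix~\ref{app:lower}. We do not claim optimality of the dependence on $\eta$, of the dependence on small $\theta$, or of the factor $\rho^{-2}$ in the additive term of \eqref{eq:main}.

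\begin{thebibliography}{99}
\small
\bibitem[Abe and Long(1999)]{abe1999} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.
\bibitem[Agarwal et~al.(2012)]{agarwal2012} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~E. Schapire. Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012. arXiv:1202.1334.
\bibitem[Auer and Long(1999)]{auer1999} P.~Auer and P.~M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36, 1999.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Blum and Mansour(2007)]{blum2007} A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.
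\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Erez et~al.(2024)]{erez2024} L.~Erez, A.~Cohen, T.~Koren, Y.~Mansour, and S.~Moran. The real price of bandit information in multiclass classification. In \emph{COLT}, 2024. arXiv:2405.10027.
\bibitem[Foster and Rakhlin(2020)]{foster2020} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.
\bibitem[Helmbold et~al.(2000)]{helmbold2000} D.~P. Helmbold, N.~Littlestone, and P.~M. Long. Apple tasting. \emph{Information and Computation}, 161(2), 2000.
\bibitem[Maghakian et~al.(2023)]{maghakian2023} J.~Maghakian, P.~Mineiro, K.~Panaganti, M.~Rucker, A.~Saran, and C.~Tan. Personalized reward learning with interaction-grounded learning (IGL). In \emph{ICLR}, 2023. arXiv:2211.15823.
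\bibitem[Simchi-Levi and Xu(2022)]{simchi2022} D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 47(3), 2022.
\bibitem[Xie et~al.(2021)]{xie2021} T.~Xie, J.~Langford, P.~Mineiro, and I.~Momennejad. Interaction-grounded learning. In \emph{ICML}, 2021. arXiv:2106.04887.
\bibitem[Xie et~al.(2022)]{xie2022} T.~Xie, A.~Saran, D.~J. Foster, L.~Molu, I.~Momennejad, N.~Jiang, P.~Mineiro, and J.~Langford. Interaction-grounded learning with action-inclusive feedback. In \emph{NeurIPS}, 2022. arXiv:2206.08364.
\bibitem[Xu et~al.(2025)]{xu2025} W.~Xu et~al. Formalizing learning from language feedback with provable guarantees. arXiv:2506.10341, 2025.
\bibitem[Zhang et~al.(2024)]{zhang2024} M.~Zhang, Y.~Zhang, H.~Luo, and P.~Mineiro. Provably efficient interactive-grounded learning with personalized reward. In \emph{NeurIPS}, 2024. arXiv:2405.20677.
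\bibitem[Zhang et~al.(2026)]{zhang2026} M.~Zhang, Y.~Zhang, H.~Luo, and P.~Mineiro. Interaction-grounded learning for contextual Markov decision processes with personalized feedback. arXiv:2602.08307, 2026.
\bibitem[Zhang(2006)]{tzhang2006} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.
\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:audit}}\label{app:audit}
Let $\E_t$ denote expectation given the first $t-1$ rounds and $x_t$. Everything computed in Steps 1--3 of Algorithm~\ref{alg:audit} is fixed under this conditioning. In particular, $g_t$ has the form \eqref{eq:affine} with $v=f^\star(x_t)$. Nothing below depends on how $x_t$ is chosen.

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
The choice of $b_t$ gives $Q_t(\calH_t)\ge Q_t(\calH)/K$, so $\epsilon_t\le\epsilon$. Also $|X_t\phi(x_t,y_t)/\rho_j-\frac34|\le5/\rho$ and $5\epsilon/\rho\le\frac18$. Hence every multiplier in Step 6 lies in $[\frac78,\frac98]$, and all weights stay positive.

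\emph{The total weight.} If $J_t=j\in\{0,1\}$, summing the update over $\calH_t$ gives
\[
Q_{t+1}(\calH)=Q_t(\calH)\left(1+\frac\epsilon K\Big(\frac{X_t\psi_t(y_t)}{\rho_j}-\frac34\Big)\right).
\]
By $\log(1+z)\le z$ and \eqref{eq:auditmean},
\begin{equation}\label{eq:total}
\E\log Q_{T+1}(\calH)\le\log|\calH|+\frac\epsilon K\,\E\sum_{t,j}u_{t,j}\Big(S_{t,j}-\frac34\Big).
\end{equation}

\emph{The weight of the true pair.} This weight changes only if $b_t=\pi_{f^\star}(x_t)$ and $J_t=j\in\{0,1\}$. Condition on such a round and on $j$. Put
\[
m=f^\star(x_t,b_t)\ge\theta,\qquad S=S_j(f^\star(x_t),b_t),\qquad \xi=X_tr_t/\rho_j-\tfrac34 .
\]
By Assumption~\ref{as:real}, the weight is multiplied by $1+\epsilon_t\xi$. Lemma~\ref{lem:audit}(i) gives $S\ge m/\theta\ge1$, so $\E\xi=S-\frac34\ge\frac m{4\theta}$. Every action has mean reward at most $m$, so $\E[X_t^2r_t]\le\frac12(4m+16m)=10m$. Therefore
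\[
\E\xi^2=\frac{\E[X_t^2r_t]}{\rho_j^2}-\frac32S+\frac9{16}\le\frac{10m}{\rho^2}.
\]
Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,
\[
\E\log(1+\epsilon_t\xi)\ge\epsilon_tm\Big(\frac1{4\theta}-\frac{10\epsilon_t}{\rho^2}\Big)\ge0.
\]
Summing over rounds gives $\E\log Q_{T+1}(\calH)\ge\E\log Q_{T+1}(f^\star,\phi^\star)\ge\log Q_1(f^\star,\phi^\star)=0$. Together with \eqref{eq:total}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round has regret at most $M\le\sqrt V$, so \eqref{eq:main} is immediate if $T<\log|\calF|$. Assume $T\ge\log|\calF|$, so that $\lambda\le V^{-1/2}$. Write $z_t=A_t+B_t$. We use throughout that $0\le k_t(f)\le M/\rho_0$ and $0\le R_t(f)\le M$.

\emph{First moments.} All weights $w_t(f)$ are positive. So $k_t(f)>0$ implies $p_{t,\pi_f(x_t)}>0$, and $R_t(f)>0$ implies $u_{t,j_t(f)}>0$. The gains are therefore integrable, and with \eqref{eq:auditmean} we get
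\[
\E_tA_t(f)=k_t(f)\big(g_{t,\pi_f(x_t)}-\ip{p_t}{g_t}\big),\qquad
\E_tB_t(f)=R_t(f)\big(\tfrac12-S_{t,j_t(f)}\big).
\]
Lemma~\ref{lem:audit}(ii) with $v=f^\star(x_t)$ yields
\begin{equation}\label{eq:truegain}
\E_tz_t(f^\star)\ge\tfrac12R_t(f^\star).
\end{equation}
The definition of $p_t$ gives $\E_t\ip{w_t}{A_t}=0$. The definition of $u_{t,j}$ then gives
\begin{equation}\label{eq:avggain}
\E_t\ip{w_t}{z_t}=2M\sum_ju_{t,j}\Big(\frac12-S_{t,j}\Big)=2M\sum_ju_{t,j}\Big(\frac34-S_{t,j}\Big)-\frac M2u_t.
\end{equation}

\emph{Second moments.} If $p_b>0$, then $\E_{a\sim p}(1-\ind\{a=b\}/p_a)^2=1/p_b-1$. Using $1-u_t\ge\frac12$ and grouping the functions by the action $\pi_f(x_t)$,
\[
\E_t\ip{w_t}{A_t^2}\le\frac{2M}{\rho_0}\sum_{f:\,k_t(f)>0}\frac{w_t(f)k_t(f)}{p_{t,\pi_f(x_t)}}\le\frac{2M}{\rho_0}\,K\ip{w_t}{k_t}\le\frac{2KM^2}{\rho_0^2}.
\]
Next, $0\le4+X_t\psi_t(y_t)\le6$ and $\frac12+4/\rho_j\le5/\rho$. Thus $B_t(f)$ is a difference of two nonnegative terms, and its square is at most the sum of their squares. For $R_t(f)>0$ this gives $\E_tB_t(f)^2\le R_t(f)^2(25+36/u_{t,j_t(f)})/\rho^2$. Since $\sum_{f:j_t(f)=j}w_t(f)R_t(f)^2\le2M^2u_{t,j}$ for each $j$,
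\[
\E_t\ip{w_t}{B_t^2}\le\frac{(25+2\cdot72)M^2}{\rho^2}=\frac{169M^2}{\rho^2}.
\]
Hence $\E_t\ip{w_t}{z_t^2}\le2\E_t\ip{w_t}{A_t^2+B_t^2}\le V$.

\emph{Exponential weights.} We have $A_t(f)\le2M/\rho$ and $B_t(f)\le5M/\rho$, so $\lambda z_t(f)\le7/\sqrt{338}<1$. Using $e^s\le1+s+s^2$ for $s\le1$,
\[
\lambda\sum_tz_t(f^\star)-\log|\calF|\le\sum_t\log\ip{w_t}{e^{\lambda z_t}}\le\lambda\sum_t\ip{w_t}{z_t}+\lambda^2\sum_t\ip{w_t}{z_t^2}.
\]
Divide by $\lambda$, take expectations, and apply \eqref{eq:truegain}, \eqref{eq:avggain} and Lemma~\ref{lem:decoder}. This gives
\[
\frac12\,\E\sum_t\big(R_t(f^\star)+Mu_t\big)\le\frac{\log|\calF|}\lambda+\lambda VT+\frac{80M\theta K\log|\calH|}{\rho^2}.
\]
The conditional expected regret of round $t$ is at most $(1-u_t)R_t(f^\star)+Mu_t$. Substituting $\lambda$ proves \eqref{eq:main}.

\emph{The special cases.} For (a), $\theta\le M\le\alpha$ and $\rho_0\ge\rho=2\alpha\sigma$ give $V=\order(K\sigma^{-2})$ and $M\theta/\rho^2\le\sigma^{-2}$. The term $s=\sigma^{-2}K\log|\calF|$ is absorbed by the leading term, because $\Reg\le T$ and $\min\{T,s\}\le\sqrt{Ts}$. Part (c) follows in the same way from $M\le1$ and $\rho_0\ge\rho$. For (b), $\frac\alpha K=\frac\beta{1+\beta}<\frac\theta{1+\theta}$ gives $\rho_0\ge\theta^2/2$.
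\end{proof}

\section{Proofs in Section~\ref{sec:mle}}\label{app:mle}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Put $\mu=\ip p{f(x)}$ and $\mu^\star=\ip p{f^\star(x)}$. Both are below $1$, by sparsity and full support. Let $h^i$ be the value of $h^p_{f,\phi}(\cdot\mid x,y)$ when $\phi(x,y)=i$. Then
\[
h^i_a/p_a=1+\ell_i\delta_a,\qquad\text{where }\ \ell_1=\frac1\mu\ \text{ and }\ \ell_0=-\frac1{1-\mu}.
\]
If $\mu=0$, then $h^1=h^0$, and we use only the index $0$ below.

Condition on the true reward $r$, and bound the squared distance in $D^2$ from below by its minimum over $i\in\{0,1\}$. Let $i_r$ attain this minimum. We obtain $D^2\ge\sum_ap_a\omega_a^2$, where $\omega_a\ge0$ is defined by
\[
\omega_a^2=\left(\sqrt{\mu^\star h_a^{i_1}/p_a}-\sqrt{f^\star(x,a)}\right)^2+\left(\sqrt{(1-\mu^\star)h_a^{i_0}/p_a}-\sqrt{1-f^\star(x,a)}\right)^2 .
\]
In particular, $\omega_a\le D/\sqrt{p_a}$. Define
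\begin{align*}
e_{1,a}&=\mu^\star h_a^{i_1}/p_a-f^\star(x,a)=\mu^\star\ell_{i_1}\delta_a-\delta_a^\star,\\
e_{0,a}&=1-f^\star(x,a)-(1-\mu^\star)h_a^{i_0}/p_a=-(1-\mu^\star)\ell_{i_0}\delta_a-\delta_a^\star.
\end{align*}
For $s\ge0$ and $t\in[0,1]$ we have $|s^2-t^2|\le|s-t|(2+|s-t|)$. So $|e_{0,a}|,|e_{1,a}|\le3\omega_a$ whenever $\omega_a\le1$.

Fix $a$. If $\omega_a>1$, the claim follows from $|\delta_a-\delta_a^\star|\le2$. Assume $\omega_a\le1$, and recall that $\eta<\frac12$.

\emph{Case 1: $(i_1,i_0)=(1,0)$.} Here $\delta_a-\delta_a^\star=\mu e_{1,a}+(1-\mu)e_{0,a}$, so $|\delta_a-\delta_a^\star|\le3\omega_a$.

\emph{Case 2: $i_1=i_0=i$.} Here $e_{1,a}-e_{0,a}=\ell_i\delta_a$ with $|\ell_i|\ge1$, and $(1-\mu^\star)e_{1,a}+\mu^\star e_{0,a}=-\delta_a^\star$. So $|\delta_a|+|\delta_a^\star|\le9\omega_a\le5\omega_a/\eta$.

\emph{Case 3: $(i_1,i_0)=(0,1)$.} For every action $b$,
\begin{equation}\label{eq:flip}
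(1-\mu)e_{1,b}+\mu e_{0,b}=-(\delta_b+\delta_b^\star),\qquad e_{1,b}-e_{0,b}=\frac{1-\mu-\mu^\star}{\mu(1-\mu)}\,\delta_b.
\end{equation}
Thus $|\delta_b+\delta_b^\star|\le3\omega_b$ for every $b$: this follows from the first identity if $\omega_b\le1$, and is trivial otherwise.

If $1-\mu-\mu^\star\ge\eta$, the second identity in \eqref{eq:flip} gives $|\delta_a|\le6\omega_a/(4\eta)$. Hence
\[
|\delta_a-\delta_a^\star|\le2|\delta_a|+|\delta_a+\delta_a^\star|\le5\omega_a/\eta.
\]
If $1-\mu-\mu^\star<\eta$, the sparsity of $f$ and $f^\star$ gives $\frac1K\sum_b(\delta_b+\delta_b^\star)\le1-2\eta-\mu-\mu^\star<-\eta$. Hence
\[
\eta\le\frac3K\sum_b\omega_b\le3\Big(\frac1K\sum_b\omega_b^2\Big)^{1/2}\le\frac{3D}{\sqrt{Kp_{\min}}},
\]
and so $|\delta_a-\delta_a^\star|\le2\le18D^2/(\eta^2Kp_{\min})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Put $L=\log|\calH|$ and $\kappa_m=K/\gamma_m=\eta^{-1}\sqrt{KL/n_m}$. Let $\Gamma^\star(x,a)=\max_bf^\star(x,b)-f^\star(x,a)$. Let $D_m(x)$ be the quantity $D$ of Lemma~\ref{lem:transfer} for $p=p_m(x)$ and the pair $(\wh f_{m+1},\wh\phi_{m+1})$. Expectations of functions of $x$ are over the data and an independent $x\sim\calD$.

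\emph{Estimation error.} We use the standard argument for maximum likelihood \citep[e.g.,][]{tzhang2006}. Condition on the epochs before $m$, so that the samples of epoch $m$ are i.i.d. For $(f,\phi)\in\calH$, let $\mathcal E(f,\phi)$ be the average of $D^2$ over $x\sim\calD$, with $p=p_m(x)$. Let $\Lambda(f,\phi)$ be the likelihood in Step 4 divided by that of $(f^\star,\phi^\star)$. Then
\[
\E\sqrt{\Lambda(f,\phi)}=\big(1-\tfrac12\mathcal E(f,\phi)\big)^{n_m}\le e^{-n_m\mathcal E(f,\phi)/2}.
\]
The maximizer has $\Lambda\ge1$, so
\[
\E\,e^{n_m\mathcal E(\wh f_{m+1},\wh\phi_{m+1})/2}\le\sum_{(f,\phi)\in\calH}e^{n_m\mathcal E(f,\phi)/2}\,\E\sqrt{\Lambda(f,\phi)}\le|\calH|.
\]
Jensen's inequality gives $\E D_m(x)^2\le2L/n_m$.

\emph{Error in the advantages.} Fix $x$, and write $p=p_m(x)$ and $D_m=D_m(x)$. The greedy action has mass at least $1/K$. So for all $a$,
\[
1/p_a\le K+\gamma_m\wh\Gamma_m(x,a)\le K+\gamma_m,\qquad\text{and}\qquad\sum_bp_b\wh\Gamma_m(x,b)\le\kappa_m.
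\]
By AM--GM, $\frac{5D_m}{\eta\sqrt{p_a}}\le\frac1{8\gamma_mp_a}+\frac{50\gamma_mD_m^2}{\eta^2}$. Put $C_m(x)=\ip p{\wh f_{m+1}(x)-f^\star(x)}$, which does not depend on $a$. Lemma~\ref{lem:transfer}, the trivial bound $2$, and $K\ge2$ give
\begin{equation}\label{eq:adv}
\big|\wh f_{m+1}(x,a)-f^\star(x,a)-C_m(x)\big|\le\tfrac18\wh\Gamma_m(x,a)+\zeta_m(x),
\end{equation}
where $\zeta_m(x)=\min\{2,\ \kappa_m/8+(18+59\gamma_m)D_m(x)^2/\eta^2\}$. By the estimation bound,
\[
\E\zeta_m(x)\le\min\{2,\ \kappa_m/8+36\kappa_m^2/K+118\kappa_m\}\le140\kappa_m.
\]

\emph{Comparing the gaps.} Define $U_1(x)=1$ and $U_{m+1}(x)=\frac12U_m(x)+4\zeta_m(x)$. Dropping $x$ from the notation, we claim that for all $m$ and $a$,
\begin{equation}\label{eq:induct}
\wh\Gamma_m(a)\le2\Gamma^\star(a)+U_m\qquad\text{and}\qquad\Gamma^\star(a)\le2\wh\Gamma_m(a)+U_m.
\end{equation}
This is clear for $m=1$. If it holds for $m$, the right side of \eqref{eq:adv} is at most $\frac14(\Gamma^\star(a)+U_{m+1})$. Comparing $a$ with a maximizer $\wh a$ of $\wh f_{m+1}$ gives
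\[
\wh\Gamma_{m+1}(a)\le\tfrac54\Gamma^\star(a)-\tfrac34\Gamma^\star(\wh a)+\tfrac12U_{m+1}.
\]
Comparing $a$ with a maximizer of $f^\star$ gives $\wh\Gamma_{m+1}(a)\ge\frac34\Gamma^\star(a)-\frac12U_{m+1}$. These two inequalities imply \eqref{eq:induct} for $m+1$.

\emph{Summing the regret.} We have $\kappa_1\ge2\sqrt{\log2}>1$ and $\kappa_m=\sqrt2\,\kappa_{m+1}$. Since $\sqrt2\,(1500+560)<3000$, induction gives $\E U_m(x)\le3000\kappa_m$. The function $U_m$ depends only on earlier epochs. So by \eqref{eq:induct}, each round of epoch $m$ has expected regret at most $3002\kappa_m$. Every epoch that starts by round $T$ has $n_m\le2T$, and summing $n_m\kappa_m=\eta^{-1}\sqrt{KLn_m}$ over these epochs proves the theorem.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}
The first proof hides the alternative in one of many rare blocks of contexts, a familiar device in bandit lower bounds \citep[e.g.,][]{erez2024}. Within the block it uses a classical fact: a uniformly random polynomial of degree less than $d$ over a finite field takes independent uniform values at any $d$ distinct points.

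\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
All constants in this proof depend only on $(K,\alpha)$. We take $c\le1/1600$ and decrease it finitely many times.

\emph{Reward vectors.} Note that $\alpha<K-1$ and $\beta<M$. The convex set $\{v\in[0,1]^K:v_1=0,\ \sum_av_a=\alpha\}$ contains a point with $v_2=M$, and it contains $(0,\frac\alpha{K-1},\dots,\frac\alpha{K-1})$. Mixing these two points, we fix $v$ in this set with $v_2>\beta$ and $0<v_a<1$ for all $a\ge2$.

Let $s=\max\{\theta-\beta,0\}\le c/\sqrt d$ and $\theta'=\beta+s\ge\theta$. Define $g=\theta'(\one-v)$, and define $v^0$ by
\[
v^0_1=\theta',\qquad v^0_a=\Big(\beta-\frac s{K-1-\alpha}\Big)(1-v_a)\quad(a\ge2).
\]
For small $c$ we have $\theta'\le v_2$ and $v^0\in[0,1]^K$. Also $\sum_av_a^0=\beta(K-\alpha)=\alpha$. So $v$ and $v^0$ both have sum $\alpha$ and maximum at least $\theta$. Under $v^0$, each action $a\ge2$ has gap at least $c'=\beta\min_{b\ge2}v_b>0$.

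We have $g_1=v_1^0$. For $a\ge2$, we have $|g_a-v_a^0|=\order(s)$, and $g_a\in[\beta(1-v_a),1-v_a]$ is bounded away from $0$ and $1$. Hence, for a constant $C$,
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(v_a^0)\,\|\,\mathrm{Ber}(g_a)\big)\le\frac{(v_a^0-g_a)^2}{g_a(1-g_a)}\le Cs^2\qquad(a\ge2).
\end{equation}

\emph{Instances.} Let $N=\lfloor\sqrt{T/d}\rfloor$, and let $q\in[20T^2,40T^2]$ be prime. Contexts $(i,z)$ are uniform on $[N]\times\mathbb F_q$, and we call $i$ the block. Let $\calY=\mathbb F_q\cup\{\top\}$.
\begin{itemize}[leftmargin=*]
\item In $\calI_0$, the mean reward vector is $v^0$ everywhere. Reward $1$ produces $\top$, and reward $0$ produces a uniform element of $\mathbb F_q$. The decoder is $\ind\{y=\top\}$.
\item Let $i\in[N]$, and let $P$ be a polynomial over $\mathbb F_q$ of degree less than $d$. The instance $\calI_{i,P}$ agrees with $\calI_0$ outside block $i$. At a context $(i,z)$, the mean reward vector is $v$. Reward $1$ produces $P(z)$. Reward $0$ produces $\top$ with probability $\theta'$, and otherwise a uniform element of $\mathbb F_q\setminus\{P(z)\}$. The decoder in this block is $\ind\{y=P(z)\}$.
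\end{itemize}
Let $\calF$ and $\Phi$ consist of these reward functions and decoders. Then $|\calF|=N+1\le T$ and $|\Phi|\le1+Nq^d$, and all of the above are $(\alpha,\theta)$-instances. For the analysis only, let $\calI_i'$ be $\calI_0$ with $v^0$ replaced by $g$ in block $i$.

\emph{Some block is rarely explored.} Let $n_i$ count the rounds in block $i$ with $a_t\ne1$. If the regret in $\calI_0$ is at least $c'Nd/10\ge c'\sqrt{dT}/20$, we are done. Otherwise some $i$ has $\E_{\calI_0}n_i\le d/10$. The event $G=\{n_i<d\}$ then has probability at least $0.9$ in $\calI_0$. By the chain rule and \eqref{eq:kl}, the laws of the transcript satisfy $\mathrm{KL}(\calI_0\|\calI_i')\le Cs^2d/10\le Cc^2/10$. For small $c$, Pinsker's inequality gives $\Pr_{\calI_i'}(G)\ge0.8$.

\emph{A random polynomial imitates $\calI_i'$ on $G$.} Modify $\calI_{i,P}$ by drawing from all of $\mathbb F_q$ instead of $\mathbb F_q\setminus\{P(z)\}$. This changes the law of the transcript by at most $T/q$ in total variation. At context $(i,z)$, action $a$ now produces $\top$ with probability $g_a$, and it produces $y\in\mathbb F_q$ with probability
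\begin{equation}\label{eq:factor}
v_a\ind\{y=P(z)\}+(1-v_a)(1-\theta')/q .
\end{equation}
Take $P$ uniformly at random. The mean of \eqref{eq:factor} is $(1-g_a)/q$, which is the corresponding probability in $\calI_i'$.

Fix a transcript in $G$ whose coordinates $z_1,\dots,z_T$ are distinct. Its probability is a product of context, action and feedback probabilities. Because $v_1=0$, fewer than $d$ of these factors depend on $P$, and they depend on its values at distinct points. These factors are therefore independent. So the probability of the transcript, averaged over $P$, equals its probability in $\calI_i'$. A repeated $z_t$ has probability at most $T^2/(2q)$. We conclude that
\[
\E_P\Pr_{\calI_{i,P}}(G)\ge0.8-\frac Tq-\frac{T^2}{2q}\ge0.7.
\]

\emph{Regret in the alternative.} Fix $P$ with $\Pr_{\calI_{i,P}}(G)\ge0.7$. The number of rounds in block $i$ is binomial with mean $T/N\ge\sqrt{dT}\ge40d$. By Chebyshev's inequality, it is at least $T/(2N)$ with probability at least $1-4N/T\ge0.9$. So with probability at least $0.6$, action $1$ is played in block $i$ at least $T/(2N)-d\ge\sqrt{dT}/4$ times. Each such round has regret at least $v_2>\beta$. Hence $\Reg\ge0.15\,\beta\sqrt{dT}$ in $\calI_{i,P}$.
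\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Use a single context and $\calY=\{0,1\}^n$. In instance $(i,k)\in[K]\times[n]$, action $i$ has mean $\frac14+\tau$ and the others have mean $\frac14$. The $k$-th feedback bit equals the reward, and the other bits are independent $\mathrm{Ber}(\frac14)$ variables. The decoders are the $n$ coordinate maps. The means sum to at most $\frac K4+\frac12\le\frac K3$. Let $\mathbb P_0$ be the reference law under which all bits are independent $\mathrm{Ber}(\frac14)$ variables for every action.

Put $m=\lfloor3\log n/(32\tau^2)\rfloor\ge1$ and $T'=\min\{T,\lfloor Km/2\rfloor\}$. Under $\mathbb P_0$, some action $i$ is played at most $T'/K$ times in expectation in the first $T'$ rounds. Let $G$ be the event that it is played at most $2T'/K$ times in these rounds, so that $\mathbb P_0(G)\ge\frac12$. Generate each action's sequence of feedback vectors in advance. Since $2T'/K\le m$, the event $G$ depends on the sequence of action $i$ only through its first $m$ vectors.

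Let $\Lambda_k$ be the likelihood ratio of these $m$ vectors under instance $(i,k)$ relative to $\mathbb P_0$. Under $\mathbb P_0$, the variables $\Lambda_1,\dots,\Lambda_n$ are independent, with mean $1$ and second moment $(1+16\tau^2/3)^m\le\sqrt n$. Their average therefore has variance at most $n^{-1/2}\le\frac14$. So the law of these vectors, mixed uniformly over $k$, is within total variation $\frac14$ of their law under $\mathbb P_0$. Hence $G$ has probability at least $\frac14$ in some instance $(i,k)$. The regret there is at least $\frac14\tau T'(1-2/K)=\Omega(\min\{\tau T,\tau^{-1}K\log n\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bounds are Theorem~\ref{thm:main}(c) with $\rho=\frac14$ and Theorem~\ref{thm:mle} with $\eta=\frac16$. The lower bounds involving $n$ follow from Theorem~\ref{thm:bits}, with $\tau=\frac12$ and with $\tau=\frac12\sqrt{K\log n/T}$ respectively.

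For the remaining term we use Theorem~5.1 of \citet{agarwal2012}. For $K'\ge2$ actions, $N\ge K'$ and $T\ge K'\log N$, their construction gives a class of at most $N$ regressors such that every algorithm has expected regret $\Omega(\sqrt{K'T\log N/\log K'})$ on some realizable contextual bandit instance with i.i.d.\ contexts and observed binary rewards.

Take $K'=\lfloor K/3\rfloor$. Independently replace each reward by $1$ with probability $\frac34$, add $K-K'$ actions with reward zero, and let $y=r$. The result is a $(\frac K3,\frac34)$-instance, and hence also a $(\frac K3,\frac14)$-instance, with a single decoder. A bandit learner can simulate any IGL learner on it, playing an arbitrary action whenever an added action is chosen. The bandit regret is at most four times the IGL regret. So the IGL regret is $\Omega(\sqrt{KT\log N/\log K})$. Taking the harder of the two constructions gives the sum, up to a factor of two.
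\end{proof}

\end{document}
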